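\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\SD}{\mathsf{D}}
\newcommand{\Done}{\mathsf{D}^{\mathrm{one}}}
\newcommand{\Dint}{\mathsf{D}^{\mathrm{int}}}

\title{\textbf{Characterizing collusion-resistant distributed differential privacy with malicious clients, up to logarithmic factors}}
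\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many clients are needed to solve an \emph{arbitrary} estimation problem over a finite universe with secure aggregation (SecAgg) and distributed $(\eps,\delta)$-differential privacy, when some clients are malicious. Each client takes part once, in a cohort of $n$ clients that share an encoder and a validity check. Privacy must hold whenever $h$ of them are honest. Accuracy must hold when $t$ of them send arbitrary valid messages after seeing the honest sum.

For fixed ratios $h/n$ and $t/n$, $\eps\le1$, and $\delta$ well below the inverse of the number of clients, we show that the answer is $\SD/\eps^2$, where $\SD$ is a statistical query dimension of the problem. The bounds match up to factors polylogarithmic in the universe size, the number of clients and $1/\delta$, and up to constant factors in the target error and the corruption level. For one round, the lower bound needs $h\le t/2$. It covers every group, validity check and decoder, including multi-message shuffling. For any number of rounds, the same characterization holds with a second dimension, provided that the checks are centrally symmetric (as range and norm checks are), $h\le t^2/(300n)$, and $t$ is at least logarithmic in the number of rounds.

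A single mean estimation mechanism attains both upper bounds, so mean estimation is a universal primitive in this setting. Earlier general lower bounds, which do not use malicious messages, scale only as $\sqrt{\SD}/\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A common way to obtain differential privacy (DP) \cite{DMNS} without a trusted server is to let every client randomize its data slightly, and to reveal only the sum of the messages through secure aggregation (SecAgg) \cite{SecAgg}. For distributed mean estimation (DME), this approach is as accurate as a trusted curator. The distributed discrete Gaussian \cite{DDG}, the Skellam mechanism \cite{Skellam} and the Poisson binomial mechanism (PBM) of Chen, \"Ozg\"ur and Kairouz \cite{PBM} all match the Gaussian mechanism. Other federated tasks are then usually solved by one or more calls to DME.

This picture leaves two questions open. First, SecAgg can add up any encoding in any group, and the server can decode the sum in any way. It is not clear how much is lost by reducing every task to DME, or what determines the cost of a general task. Second, the noise comes from the clients, and some of them may be malicious. Bounded messages, such as those of PBM, are what make a defense possible, because SecAgg can be made to reject messages that fail a range or norm check \cite{ACORN}. However, the check must accept the noise that an honest client draws, so a malicious client can choose its noise as well as its data. The cost of this freedom is understood for basic problems under local DP \cite{CSU}. For distributed DP, the lower bounds that we know of concern vector summation with additive decoders \cite{AFNNTZ}.

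In this paper, we show that the two questions have a common answer. Every private encoder defines a distribution over bounded queries. If two data distributions give similar answers to these queries, then a few valid messages suffice to make their aggregates equal. Hence a protocol that withstands malicious clients can only use information that one mean estimate would also reveal. We also design a DME mechanism that recovers this information under attack, at nearly the same resolution. Together, these facts determine the sample complexity of every estimation problem, up to logarithmic factors.

\paragraph{Our contributions.}
All results are for the model of Section~\ref{sec:setup}, in which clients take part once and malicious clients see the honest sum.
\begin{itemize}
\item We characterize the number of clients needed in \emph{one round} by a statistical query dimension (Theorem~\ref{thm:one}). The lower bound assumes that privacy survives large collusions ($h\le t/2$). It places no restriction on communication or on the decoder.
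\item We give the corresponding characterization for \emph{any number of rounds} (Theorem~\ref{thm:int}). This lower bound assumes symmetric validity checks, a stronger collusion requirement, and cohorts that are not too small.
\item We introduce a DME mechanism with bounded integer messages that attains both upper bounds (Theorem~\ref{thm:mech}).
\item Under the same assumptions, testing uniformity on $k$ symbols and finding one of $k$ planted parities both take $\tilde\Theta(k/\eps^2)$ clients. This is as many as local DP needs when there is no attacker.
\end{itemize}

\subsection{Problem setup and prerequisites}\label{sec:setup}
Let $\X$ be a finite universe with $|\X|\ge2$, and let $\Delta$ be the set of distributions on $\X$. An \emph{estimation problem} is a family $\cP\subseteq\Delta$ together with a map $\theta$ from $\cP$ to a metric space $(\Theta,\dist)$. Clients hold independent samples from an unknown $P\in\cP$, and the server wants $\theta(P)$ up to error $\alpha\ge 0$. Means in any norm, densities and model parameters are examples. Testing and identification correspond to the discrete metric and $\alpha=0$. For a scalar or vector function $f$ on $\X$ and a signed measure $\nu$, we write $f(\nu)=\sum_x\nu(x)f(x)$.

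\paragraph{Secure aggregation.}
In a \emph{round}, the server announces a countable abelian group $G$, a set $V\subseteq G$ of valid messages, and an encoder $R$ that maps each $x\in\X$ to a distribution $R_x$ on $V$. Each of $n$ fresh clients sends one element of $V$, and the server learns only the sum. An honest client with record $x$ draws its message from $R_x$. In an $r$-round protocol, each triple $(G,V,R)$ and the final estimate $\hat\theta$ may depend on the earlier sums and on the server's coins, which we take to be discrete. The protocol uses $N=rn$ clients.

We call $V$ \emph{symmetric} if $V=v^*-V$ for some $v^*\in G$. Norm balls and the box $\{0,\dots,m\}^d$ used by PBM are symmetric. The multi-message shuffle model is the case in which $G$ is the free abelian group on a message alphabet and $V$ consists of the multisets that one client may send. This $V$ is generally not symmetric.

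\paragraph{Differential privacy.}
As in robust shuffle privacy \cite{BCJM}, the server may collude with all but $h$ members of a cohort.
\begin{definition}
A protocol is \emph{$(\eps,\delta,h)$-private} if the following holds for every triple that it can announce. Let $S$ and $S'$ be the sums of $h$ honest messages on two lists of records that differ in one entry. Then $\Pr(S\in E)\le e^\eps\Pr(S'\in E)+\delta$ for all $E\subseteq G$.
\end{definition}
For the usual mechanisms, taking $h$ to be a small constant fraction of $n$ costs only a constant factor. For instance, the R\'enyi DP bound of PBM scales as $1/h$ \cite{PBM}.

\paragraph{Malicious clients.}
In each round, $n-t$ clients are honest and hold independent samples from $P$. An adversary, who knows $P$ and sees $(G,V,R)$ and the honest sum, chooses the other $t$ messages from $V$.
\begin{definition}
A protocol is \emph{$(\alpha,t)$-accurate} if $\Pr(\dist(\hat\theta,\theta(P))\le\alpha)\ge2/3$ for every $P\in\cP$ and every such adversary.
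\end{definition}
Our upper bounds also hold against a stronger adversary, who sees $n$ honest records and messages and then replaces any $t$ of the messages by valid ones.

Throughout, $1\le h,t\le n$, $\tau=t/n$, $0<\eps\le1$ and $0<\delta\le1/2$. Logarithms are natural unless a base is shown, $C$ is a large universal constant, and $\B$ is the Euclidean unit ball.

\subsection{Related works}
The closest lower bound is that of Cheu and Ullman \cite{CU} for robust shuffle and pan-private protocols. They use the padding idea of Balcer et al.\ \cite{BCJM} and a hybrid argument to bound a total variation distance by an $\infty\to2$ norm. In our notation, this gives $n\gtrsim\sqrt{\SD}/\eps$ for a hard family, which is tight for their problems when no messages are malicious. We use the same padding and hybrid. The difference is that we measure the distance between aggregates in valid messages, which squares the bound. The squared bound can then be matched for every problem.

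Cheu, Smith and Ullman \cite{CSU} began the systematic study of manipulation under local DP, and pointed to shuffling and secure computation as more resilient alternatives. Their attacks, unlike ours, do not need to see the honest messages. Acharya, Sun and Zhang \cite{ASZ21} analyzed local manipulation through a transport distance between lists of messages. Our distance extends that idea to sums. Asi et al.\ \cite{AFNNTZ} bounded the robustness of additive shuffle protocols for vector summation, and \cite{Talwar,Wang26} give robust protocols for particular aggregation tasks. Another line of work uses joint coin flipping or cryptographic proofs to ensure that the noise itself is sampled correctly \cite{DKMMN,BC,ViSA}. Such protocols lie outside our model.

Statistical queries characterize local DP up to polynomial factors \cite{KLNRS}, and tighter characterizations are known for linear queries and agnostic learning \cite{ENU}. Our dimensions are variants, with contamination added, of the statistical dimensions of Feldman \cite{Feldman}. Our multi-round protocol uses multiplicative weights as in \cite{HR,Feldman}.

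Our mechanism combines several known tools. These are negative binomial shares of discrete Laplace noise \cite{GX,BBGN}, random projection followed by projection onto the feasible set \cite{Nikolov}, embeddings of $\ell_2$ into $\ell_1$ in the tradition of Kashin \cite{Kashin,PV}, and $\ell_1$ decoding \cite{DMT}.

\section{Main Results}\label{sec:results}
For a distribution $\pi$ over queries $f:\X\to[-1,1]$, define the seminorm $\|\nu\|_\pi=(\E_{f\sim\pi}f(\nu)^2)^{1/2}$.

\begin{definition}[Dimension]\label{def:dim}
For a set $\cN$ of signed measures and a contamination level $\eta\ge0$, let
\[
\SD_\eta(\cN)=\inf_\pi\ \sup_{\nu\in\cN,\ A,A'\in\Delta}\ \|\nu+\eta(A-A')\|_\pi^{-2}\ \in[0,\infty],
\]
with $\SD_\eta(\emptyset)=0$. The one-round and interactive dimensions of an estimation problem are
\begin{align*}
\Done_\eta(\alpha)&=\SD_\eta\big(\{P-Q:\ P,Q\in\cP,\ \dist(\theta(P),\theta(Q))>\alpha\}\big),\\
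\Dint_\eta(\alpha)&=\sup_{P_0\in\Delta}\ \inf_{a\in\Theta}\ \SD_\eta\big(\{P-P_0:\ P\in\cP,\ \dist(\theta(P),a)>\alpha\}\big).
\end{align*}
\end{definition}
Thus $\Done$ is small if one random query separates all pairs that need different answers, even after contamination. For $\Dint$, the random query may depend on a current guess $P_0$. It only has to separate $P_0$ from the distributions for which the proposed answer $a$ is wrong.

The upper bounds use the sparse-noise mechanism (Algorithm~\ref{alg:main}), which has three stages:
\begin{itemize}
\item Each client maps its record to a feature vector, and embeds that vector into $\ell_1$.
\item It adds an integer noise share of small $\ell_1$ norm. The validity check enforces this budget.
\item The server fits a contaminated distribution to the sum, minimizing the $\ell_1$ residual.
\end{itemize}

\begin{algorithm}[tb]
\caption{The sparse-noise mechanism (parameters are set in Section~\ref{sec:mech})}\label{alg:main}
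\begin{algorithmic}
\STATE {\bfseries Input:} features $\phi:\X\to\B\subset\mathbb R^p$, matrix $U\in\mathbb R^{d\times p}$, integers $J,L$, scale $s$, budget $b$
\STATE Fix $x_0\in\X$. Let $\psi(x)=\phi(x)-\phi(x_0)$ and $K=\{\phi(A-A'):A,A'\in\Delta\}$
\STATE Let $q(x)\in\mathbb Z^d$ be a nearest integer vector to $JU\psi(x)$
\STATE Valid messages: $V=\{\pm Lq(x)+e:\ x\in\X,\ e\in\mathbb Z^d,\ \|e\|_1\le b\}$
\FOR{each client $i$}
\STATE Draw $\xi_i\in\mathbb Z^d$ with independent coordinates, each the difference of two independent $\mathsf{NB}(L/h,e^{-1/s})$ variables
\STATE If $\|\xi_i\|_1>b$, reset $\xi_i$ to $0$
\STATE Submit $Lq(x_i)+\xi_i$ to SecAgg
\ENDFOR
\STATE (Server) Divide the sum by $nLJ$ to obtain $y$
\STATE (Server) Find $(\hat P,\hat z)\in\Delta\times2\tau K$ minimizing $\|y-U(\psi(\hat P)+\hat z)\|_1$
\STATE {\bfseries Return:} $\hat P$
\end{algorithmic}
\end{algorithm}

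To state the bounds, put
\[
\sigma=\frac{\sqrt{\log(2/\delta)}}{\eps},\qquad
\Lambda(\beta)=\tau^2\sigma^2\log\frac{8h}{\delta}+\sigma\sqrt{\log|\X|}+\sigma\log\frac1\beta .
\]

\begin{theorem}[One round]\label{thm:one}
For every estimation problem, the following hold.
\begin{enumerate}[(a)]
\item Suppose that $h\le t/2$ and $\delta\le1/(100n)$. If a one-round protocol is $(\eps,\delta,h)$-private and $(\alpha,t)$-accurate, then
\[
h\ \ge\ \frac{\tau^2}{144\,\eps^2}\,\Done_{\tau/24}(2\alpha).
\]
\item Let $D\ge1$ and $D>\Done_{8\tau}(\alpha)$. If $h\ge CD\Lambda(1/3)$, then one call to Algorithm~\ref{alg:main} gives an $(\eps,\delta,h)$-private and $(\alpha,t)$-accurate protocol.
\end{enumerate}
\end{theorem}

\begin{theorem}[Any number of rounds]\label{thm:int}
For every estimation problem, the following hold.
\begin{enumerate}[(a)]
\item Suppose that $h\le\tau t/300$, $t\ge16\log_2(100r)$ and $\delta\le1/(100rn)$. If an $r$-round protocol with symmetric valid sets is $(\eps,\delta,h)$-private and $(\alpha,t)$-accurate, then
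\[
rh\ \ge\ \frac{\tau^2}{2048\,\eps^2}\,\Dint_{\tau/100}(2\alpha).
\]
\item Let $D\ge1$, $D>\Dint_{9\tau}(\alpha)$ and $r=\lfloor\log|\X|/(2\tau^2)\rfloor+1$. If $h\ge CD\Lambda(1/(3r))$, then $r$ adaptive calls to Algorithm~\ref{alg:main} give an $(\eps,\delta,h)$-private and $(\alpha,t)$-accurate protocol with symmetric valid sets.
\end{enumerate}
\end{theorem}

We make three observations. First, fix the ratios $\tau$ and $h/n$ within the range of part (a). Then the optimal number of clients is $\tilde\Theta(\Done/\eps^2)$ for one round and $\tilde\Theta(\Dint/\eps^2)$ for many rounds, up to the constant factors in $\alpha$ and $\eta$ shown above. Here and below, the tilde hides powers of $\log|\X|$ and $\log(N/\delta)$.

Second, DME is universal. Suppose that some protocol covered by part (a) of either theorem solves a problem with $N$ clients, whatever its encoders and decoder. Part (a) bounds the dimension, and part (b) then solves the problem by mean estimation alone with $\tilde O(N)$ clients. The error doubles, and the tolerated fraction of malicious clients shrinks by a constant factor.

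Third, malicious clients can remove the whole advantage of SecAgg over local DP in sample size. Table~\ref{tbl} gives two examples, which we derive in Section~\ref{sec:apps}.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{3}{c|}{no malicious messages} & malicious messages\\
\cline{2-5}
 & central & distributed & local & distributed (this paper)\\
\hline
uniformity on $k$ symbols & $\Theta(\sqrt k)$ \cite{ASZ18} & $\tilde O(k^{2/3})$ \cite{BCJM} & $\Theta(k)$ \cite{ACFT} & $\tilde\Theta(k)$\\
\hline
one of $k$ planted parities & $O(\log k)$ \cite{KLNRS} & $\tilde\Theta(\sqrt k)$ \cite{CU} & $\tilde\Theta(k)$ \cite{ENU} & $\tilde\Theta(k)$\\
\hline
\end{tabular}
\caption{Number of clients for constant $\eps$ and constant accuracy. The last column is under the assumptions of Corollary~\ref{cor:k}.}\label{tbl}
\end{table}

\begin{remark}
For $p$-dimensional records, $\log|\X|$ is of order $p$, so the hidden factors can matter. The term $\sqrt{\log|\X|}/\eps$ cannot be dropped from a bound of this form. Consider Euclidean mean estimation on $\{\pm p^{-1/2}\}^p$ with a small constant error $\alpha$. Querying the sign of a random coordinate shows that $\Done_\eta(\alpha)\le(\alpha-2\eta)^{-2}$ for $\eta<\alpha/2$. Yet even a trusted curator needs $\tilde\Omega(\sqrt p/\eps)$ samples, where this tilde hides only powers of $\log p$ \cite{BUV,DSSUV}. We also note that our decoder is nonlinear, and we claim neither unbiasedness nor computational efficiency.
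\end{remark}

\section{Coupling Two Aggregates}\label{sec:coupling}
In this section, we prove the lower bounds. Fix a triple $(G,V,R)$ from an $(\eps,\delta,h)$-private protocol. Let $kV$ be the set of sums of $k$ elements of $V$, with $0V=\{0\}$, and define
\[
|g|_V=\min\{k\ge0:\ g\in kV-kV\}.
\]
The sets $kV-kV$ increase with $k$. Hence $|g-g'|_V\le k$ if and only if $g+w=g'+w'$ for some $w,w'\in kV$. The function $|g-g'|_V$ is a translation-invariant metric, possibly infinite, in which $mV$ has diameter at most $m$. Let $\mathsf W$ denote the Wasserstein-1 distance for this metric. Let $\mathsf S_m(P)$ be the law of the sum of $m$ honest messages on independent samples from $P$.

\begin{theorem}\label{thm:coupling}
There is a query distribution $\pi$, depending only on the triple and on $\eps$ and $h$, with the following property. Let $P,Q,A,A'\in\Delta$, $\eta\in[0,1]$ and $\nu=P-Q+\eta(A-A')$. For every $m$, there is a coupling of $S\sim\mathsf S_m(P)$ and $S'\sim\mathsf S_m(Q)$ such that
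\[
\E\big(|S-S'|_V-h\big)_+\le m\kappa,\qquad\text{where }\ \kappa=\eta+\eps\sqrt h\,\|\nu\|_\pi+8h\delta .
\]
\end{theorem}

\subsection{Analysis of the coupling}
\paragraph{Step 0: extracting the queries.}
Fix $x_0\in\X$. Let $M_x$ be the law of the sum of $h-1$ messages on $x_0$ and one message on $x$, and write $M_0=M_{x_0}$. All these laws are supported on $hV$. For $g$ in the support of $M_0$, let $1+\ell_x(g)$ be the ratio $M_x(g)/M_0(g)$ clipped to $[e^{-\eps},e^\eps]$. Set $\ell_x=0$ elsewhere. Define the signed measure $e_x$ by
\begin{equation}\label{eq:split}
M_x=(1+\ell_x)M_0+e_x .
\end{equation}
The positive part of $e_x$ is $(M_x-e^\eps M_0)_+$, and its negative part is $e^{-\eps}(M_0-e^\eps M_x)_+$. By privacy, each has mass at most $\delta$, so $\|e_x\|_1\le2\delta$.

Let $\pi$ be the law of the query $x\mapsto\ell_x(g)/(e^\eps-1)$ when $g\sim M_0$. This query takes values in $[-1,1]$.

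\paragraph{Step 1: changing one record.}
Write $M_\nu=\sum_x\nu(x)M_x$, and similarly for other measures. We claim that
\begin{equation}\label{eq:onestep}
\mathsf W(M_P,M_Q)\le\kappa .
\end{equation}
By Kantorovich--Rubinstein duality \cite{Villani}, it suffices to bound $\int F\,d(M_P-M_Q)$ for every $1$-Lipschitz function $F$ on $hV$. Subtract a constant so that $\E_{M_0}F=0$. Then $|F|\le h$.

Under $M_0$, $F$ is a function of $h$ independent valid messages, and it changes by at most $1$ when one message changes. The Efron--Stein inequality \cite[Corollary~3.2]{BLM} gives $\E_{M_0}F^2\le h/4$. Using \eqref{eq:split}, the Cauchy--Schwarz inequality and $\|\nu\|_1\le4$, we obtain
\[
\int F\,dM_\nu=\E_{M_0}\Big[F\sum_x\nu(x)\ell_x\Big]+\sum_x\nu(x)\int F\,de_x
\le\frac{\sqrt h}{2}(e^\eps-1)\|\nu\|_\pi+8h\delta .
\]
The laws $M_A$ and $M_{A'}$ can be coupled so that only one message differs. Hence $|\int F\,d(M_A-M_{A'})|\le1$. Since $P-Q=\nu-\eta(A-A')$ and $e^\eps-1\le2\eps$, this proves \eqref{eq:onestep}.

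\paragraph{Step 2: changing all records.}
Let $H_j$ be the law of the sum of $h-1$ messages on $x_0$, $j$ messages on samples from $P$, and $m-j$ messages on samples from $Q$. The laws $H_j$ and $H_{j-1}$ are the convolutions of $M_P$ and $M_Q$ with a common law. Translation invariance and \eqref{eq:onestep} give $\mathsf W(H_j,H_{j-1})\le\kappa$. Therefore $\mathsf W(H_m,H_0)\le m\kappa$. Note that $h-1$ padding messages suffice for all $m$ changes.

\paragraph{Step 3: removing the padding.}
Let $(Y,Y')$ be an optimal coupling of $H_m$ and $H_0$. By sampling from the conditional laws, write $Y=Z+S$ and $Y'=Z'+S'$, where $Z,Z'\in(h-1)V$ are the paddings, $S\sim\mathsf S_m(P)$ and $S'\sim\mathsf S_m(Q)$. Then $|S-S'|_V\le|Y-Y'|_V+h-1$, which proves Theorem~\ref{thm:coupling}. \qed

\subsection{Proof of Theorem~\ref{thm:one}(a)}
The announced triple may be random. Let $\bar\pi$ be the corresponding mixture of the distributions $\pi$ from Theorem~\ref{thm:coupling}. Take $P,Q\in\cP$ with $\dist(\theta(P),\theta(Q))>2\alpha$, any $A,A'\in\Delta$, and $\eta=\tau/24$. Given the triple, couple the honest sums $S$ and $S'$ by Theorem~\ref{thm:coupling} with $m=n-t$.

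If $|S-S'|_V\le t$, choose $w,w'\in tV$ with $S+w=S'+w'$. Otherwise choose $w,w'\in tV$ arbitrarily. An adversary for $P$ can sample $w$ from its conditional law given the triple and $S$, and then send $t$ valid messages that sum to $w$. An adversary for $Q$ can do the same with $w'$.

Run the two executions with the same server coins. When $|S-S'|_V\le t$, they return the same estimate, so at least one of them errs. This event therefore has probability at most $2/3$. Since $h\le t/2$,
\[
n\,\E\kappa\ \ge\ \E\big(|S-S'|_V-h\big)_+\ \ge\ \frac{t-h}{3}\ \ge\ \frac t6 .
\]
We have $8h\delta\le\tau/24$, and $\E\|\nu\|_\pi\le\|\nu\|_{\bar\pi}$ by Jensen's inequality. It follows that $\eps\sqrt h\,\|\nu\|_{\bar\pi}\ge\tau/12$. As $\bar\pi$ does not depend on $P,Q,A,A'$, we conclude that $\Done_{\tau/24}(2\alpha)\le144\eps^2h/\tau^2$. \qed

\subsection{Proof of Theorem~\ref{thm:int}(a)}
Over many rounds, the failure probabilities of the couplings add up. We therefore need a failure probability that is quadratic in $\|\nu\|_\pi$. The next lemma obtains one by applying Theorem~\ref{thm:coupling} to independent blocks of clients. Its proof is in Appendix~\ref{app:tail}.

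\begin{lemma}\label{lem:tail}
Suppose that $h\le\tau t/300$, $m\le n$ and $\eta=\tau/100$. With $\pi$ and $\nu$ as in Theorem~\ref{thm:coupling}, there is a coupling of $S\sim\mathsf S_m(P)$ and $S'\sim\mathsf S_m(Q)$ such that
\[
\Pr\big(|S-S'|_V>\lfloor t/2\rfloor\big)\le\frac{256\,\eps^2h}{\tau^2}\|\nu\|_\pi^2+n^2\delta^2+2^{1-t/16}.
\]
\end{lemma}

Let $k=\lfloor t/2\rfloor$. For each triple, fix $v^*$ with $V=v^*-V$, fix $u\in(t-2k)V$, and put $c=kv^*+u$. Suppose that $S'-S=w-w'$ with $w,w'\in kV$. Symmetry gives $kv^*-w'\in kV$, and so
\begin{equation}\label{eq:steer}
|S-S'|_V\le k\quad\Longrightarrow\quad S'+c\in S+tV .
\end{equation}

Fix $P_0\in\Delta$. In the \emph{reference execution}, the server receives $S'+c$ in every round, where $S'\sim\mathsf S_{n-t}(P_0)$. Let $\bar\pi$ be the mixture of the distributions $\pi$ over a uniformly random round of this execution. It depends only on the protocol and on $P_0$. Call $P\in\cP$ \emph{close} if some $\nu=P-P_0+\eta(A-A')$ with $\eta=\tau/100$ satisfies
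\[
\|\nu\|_{\bar\pi}^2\le\frac{\tau^2}{2048\,\eps^2hr}.
\]

Suppose that the data come from a close $P$. In each round, the adversary sees the honest sum $S$ and samples $S'$ from the coupling of Lemma~\ref{lem:tail} with $Q=P_0$. If $|S-S'|_V\le k$, it uses \eqref{eq:steer} to make the total equal to $S'+c$. Until this first fails, the real execution coincides with a reference execution that uses the same $S'$ and the same server coins.

We bound the probability of a first failure in each round by averaging Lemma~\ref{lem:tail} over the reference history. The probability of any failure is thus at most
\[
\frac{256\,\eps^2hr}{\tau^2}\|\nu\|_{\bar\pi}^2+rn^2\delta^2+r\,2^{1-t/16}\le\frac18+10^{-4}+\frac1{50}<\frac16 .
\]
By accuracy, the output of the reference execution is within $\alpha$ of $\theta(P)$ with probability greater than $1/2$. Consequently, any two close distributions have parameters within $2\alpha$ of each other.

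Let $a$ be the parameter of a close distribution, or any point of $\Theta$ if there is none. No $P$ with $\dist(\theta(P),a)>2\alpha$ is close. Since $P_0$ was arbitrary, $\Dint_{\tau/100}(2\alpha)\le2048\,\eps^2hr/\tau^2$. \qed

\section{The Sparse-Noise Mechanism}\label{sec:mech}
Theorem~\ref{thm:coupling} shows that malicious clients can erase a contamination of order $\tau$, together with a Euclidean difference of order $\tau/(\eps\sqrt h)$ between feature means. We now show that Algorithm~\ref{alg:main} loses little more than this. Recall that $K=\{\phi(A-A'):A,A'\in\Delta\}$. This set is compact, convex and symmetric about $0$.

\begin{theorem}\label{thm:mech}
Let $\phi:\X\to\B$, $\mu\in(0,1]$ and $\beta\in(0,1/3]$, and suppose that $h\ge C\mu^{-2}\Lambda(\beta)$. With the parameters in \eqref{eq:params}, Algorithm~\ref{alg:main} is $(\eps,\delta,h)$-private. Moreover, if the $n$ records are independent samples from any $P\in\Delta$, then with probability at least $1-\beta$,
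\[
\phi(\hat P-P)\in4\tau K+\mu\B
\]
holds for every replacement of at most $t$ messages by valid ones.
\end{theorem}

Here $\mathsf{NB}(a,\zeta)$ is the negative binomial law, with mass $\binom{j+a-1}{j}(1-\zeta)^a\zeta^j$ at $j\ge0$. We use it for the following reason. If noise of scale $s$ in $d$ coordinates is split into $h$ Gaussian shares, each share has $\ell_1$ norm about $sd/\sqrt h$. A negative binomial share has expected $\ell_1$ norm about $sd/h$. The validity check can therefore leave much less room to a malicious client. To benefit from this, we need the signal to be large in $\ell_1$.

\subsection{Embedding into $\ell_1$}
The first lemma is a standard property of Gaussian matrices (see \cite{PV}). The second controls the noise. Both are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:embed}
There is a universal $C_1\ge1$ such that, if $d\ge C_1\mu^{-2}\log|\X|$, then some $U\in\mathbb R^{d\times p}$ satisfies
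\[
\|U\phi(x)\|_2\le2\sqrt d\quad(x\in\X),\qquad\quad\|v\|_2\le\frac2d\|Uv\|_1+\frac\mu4\quad(v\in5K).
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $a=L/h$. Before the reset, $\Pr(\|\xi_i\|_1>6sda)\le e^{-da}$. After the reset, $\Pr(\|\sum_{i=1}^n\xi_i\|_1>6sd\sqrt{na})\le e^{-d}$.
\end{lemma}

We take $U$ from Lemma~\ref{lem:embed} and set
\begin{equation}\label{eq:params}
d=\Big\lceil\frac{C_1}{\mu^2}\log\frac{|\X|}{\beta}\Big\rceil,\quad
J=\Big\lceil\frac{32}{\mu}\Big\rceil,\quad
L=\Big\lceil\frac hd\log\frac{8h}{\delta}\Big\rceil,\quad
s=20\sigma J\sqrt{Ld},\quad b=\frac{6sdL}{h}.
\end{equation}
The set $V$ is finite and $V=-V$. SecAgg can use any modulus greater than $2n\max_{v\in V}\|v\|_\infty$. As with PBM, the sum then never wraps around.

\subsection{Proof of Theorem~\ref{thm:mech}}
\paragraph{Privacy.}
We use two facts from \cite{BS}. First, two laws whose likelihood ratio lies in $[e^{-\eps_0},e^{\eps_0}]$ have R\'enyi divergence at most $\lambda\eps_0^2/2$ at every order $\lambda>1$. Second, a bound of $\lambda\rho$ at every order implies $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$.

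Ignore the resets for now. The sum of $h$ noise shares is then distributed as a sum of $L$ independent vectors, each with independent discrete Laplace coordinates of mass proportional to $e^{-|j|/s}$. So the sum of $h$ messages is a function of $L$ independent noisy copies of $\sum_iq(x_i)$. Changing a record from $x$ to $x'$ shifts each copy by $w=q(x')-q(x)$, where $\|w\|_2\le4J\sqrt d+\sqrt d\le5J\sqrt d$. The first fact applies to coordinate $j$ of each copy with $\eps_0=|w_j|/s$. R\'enyi divergence is additive over independent coordinates, so we may take
\[
\rho=\frac{25LJ^2d}{2s^2}=\frac1{32\sigma^2}.
\]
The second fact now gives $(\eps,\delta/2)$-DP.

By Lemma~\ref{lem:noise}, the resets change the law of the sum by at most $he^{-dL/h}\le\delta/8$ in total variation. This adds at most $(1+e^\eps)\delta/8\le\delta/2$ to the second privacy parameter.

\paragraph{Accuracy.}
Let $P_n$ be the empirical distribution of the records. We have $\E\|\phi(P_n-P)\|_2\le n^{-1/2}$ and $n\ge h\ge C\mu^{-2}\log(1/\beta)$. By the bounded differences inequality and Lemma~\ref{lem:noise}, with probability at least $1-\beta$,
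\[
\|\phi(P_n-P)\|_2\le\frac\mu2\qquad\text{and}\qquad\Big\|\sum_i\xi_i\Big\|_1\le6sd\sqrt{nL/h}.
\]
The rest of the argument is deterministic.

After the replacements, message $i$ has the form $\pm Lq(x_i')+e_i$ with $\|e_i\|_1\le b$, and all but at most $t$ messages are unchanged. Since $\pm\psi(x)\in K$ for every $x$, the average of the vectors $\pm\psi(x_i')$ equals $\psi(P_n)+z$ for some $z\in2\tau K$. The residual $e=y-U(\psi(P_n)+z)$ consists of rounding errors, honest noise and replaced noise. Therefore
\begin{align*}
\frac{\|e\|_1}{d}
&\le\frac1{2J}+\frac{6sd\sqrt{nL/h}+2tb}{dnLJ}
=\frac1{2J}+120\,\sigma\sqrt{\frac d{nh}}+240\,\tau\sigma\frac{\sqrt{Ld}}{h}\\
&\le\frac\mu{64}+360\,\sigma\frac{\sqrt d}{h}+240\,\tau\sigma\sqrt{\frac{\log(8h/\delta)}{h}}\ \le\ \frac\mu{16}.
\end{align*}
The second line uses $n\ge h$, then $Ld\le d+h\log(8h/\delta)$, and finally the hypothesis on $h$.

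The pair $(P_n,z)$ is feasible for the server, so the residual of $(\hat P,\hat z)$ is at most $\|e\|_1$. Hence the vector
\[
v=\phi(\hat P-P_n)+\hat z-z\in(1+4\tau)K\subseteq5K
\]
satisfies $\|Uv\|_1\le d\mu/8$. Lemma~\ref{lem:embed} gives $\|v\|_2\le\mu/2$. Finally,
\[
\phi(\hat P-P)=(z-\hat z)+v+\phi(P_n-P)\in4\tau K+\mu\B. \tag*{\qed}
\]

\subsection{Proofs of Theorems~\ref{thm:one}(b) and~\ref{thm:int}(b)}
Rounding the values of a query to $\pm1$ without bias can only increase $\|\cdot\|_\pi$. So we may assume that $\pi$ is supported on the finite set $\{\pm1\}^\X$. The unit vectors $\phi(x)=(\sqrt{\pi(f)}\,f(x))_f$ then satisfy $\|\phi(\nu)\|_2=\|\nu\|_\pi$. Put $\mu=1/(4\sqrt D)$. If $\pi$ witnesses $\SD_\eta(\cN)<D$, then Definition~\ref{def:dim} gives
\begin{equation}\label{eq:margin}
\phi(\nu)\notin\eta K+2\mu\B\qquad\text{for all }\nu\in\cN .
\end{equation}

\paragraph{One round.}
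Take $\pi$ witnessing $\Done_{8\tau}(\alpha)<D$, and run Algorithm~\ref{alg:main} with $\beta=1/3$. Output $\theta(Q)$ for any $Q\in\cP$ with $\phi(\hat P-Q)\in4\tau K+\mu\B$. With probability at least $2/3$, the true $P$ is such a distribution. In that case $\phi(P-Q)\in8\tau K+2\mu\B$, and \eqref{eq:margin} gives $\dist(\theta(P),\theta(Q))\le\alpha$. \qed

\paragraph{Many rounds.}
The server keeps a guess $Q_j\in\Delta$, starting from the uniform distribution $Q_1$. In round $j$, it takes an answer $a_j$ and a query distribution that witness $\Dint_{9\tau}(\alpha)<D$ at $P_0=Q_j$. It runs Algorithm~\ref{alg:main} with the corresponding $\phi$ and with $\beta=1/(3r)$. With probability at least $2/3$, the conclusion of Theorem~\ref{thm:mech} holds in all rounds, and we assume that it does.

If $\phi(\hat P-Q_j)\in5\tau K+\mu\B$, the server stops and outputs $a_j$. In this case $\phi(P-Q_j)\in9\tau K+2\mu\B$, so \eqref{eq:margin} gives $\dist(\theta(P),a_j)\le\alpha$.

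Otherwise, the server finds a separating unit vector $u$, so that
\[
\langle u,\phi(\hat P-Q_j)\rangle>5\tau\omega+\mu,\qquad\text{where }\ 
\omega=\max_{v\in K}\langle u,v\rangle=\max_x\langle u,\phi(x)\rangle-\min_x\langle u,\phi(x)\rangle .
\]
Here $\omega>0$, because $\phi(\hat P-Q_j)\in K$. Theorem~\ref{thm:mech} gives $\langle u,\phi(\hat P-P)\rangle\le4\tau\omega+\mu$, and hence $\langle u,\phi(P-Q_j)\rangle>\tau\omega$. Let $f$ be the function $\langle u,\phi(\cdot)\rangle/\omega$, shifted to have range in $[0,1]$. Then $f(P)-f(Q_j)>\tau$. This gap does not shrink as $D$ grows, which is why few rounds suffice.

The server sets $Q_{j+1}(x)\propto Q_j(x)e^{4\tau f(x)}$. By Hoeffding's lemma,
\[
\mathrm{KL}(P\|Q_{j+1})-\mathrm{KL}(P\|Q_j)=\log\E_{Q_j}e^{4\tau f}-4\tau f(P)\le2\tau^2-4\tau\big(f(P)-f(Q_j)\big)<-2\tau^2 .
\]
Since $\mathrm{KL}(P\|Q_1)\le\log|\X|<2\tau^2r$, the server stops within $r$ rounds. \qed

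\section{Applications to testing and learning}\label{sec:apps}
Both dimensions are nondecreasing in $\eta$, and they satisfy
\begin{equation}\label{eq:compare}
\Dint_0(\alpha)\le4\,\Done_0(\alpha).
\end{equation}
To see this, let $\pi$ witness $\Done_0(\alpha)<D$, and fix $P_0$. All $P\in\cP$ with $\|P-P_0\|_\pi<1/(2\sqrt D)$ have parameters within $\alpha$ of each other, so any one of these parameters can serve as $a$.

Let $k\ge4$ be a power of two. Let $\chi_1,\dots,\chi_{k-1}$ be the nontrivial parity characters on the cube $\{0,1\}^{\log_2k}$, and let $P_{\mathrm u}$ be the uniform distribution on the cube. Put $P_j=(1+\chi_j/2)P_{\mathrm u}$.

\begin{corollary}\label{cor:k}
Fix $\tau\le1/100$ and the ratio $h/n$. Consider testing whether $P=P_{\mathrm u}$ or $P$ is at total variation distance at least $1/4$ from $P_{\mathrm u}$. Consider also identifying $j$ from samples of $P_j$. For either problem, every protocol covered by Theorem~\ref{thm:one}(a) or Theorem~\ref{thm:int}(a) needs $\Omega(k/\eps^2)$ clients, and $\tilde O(k/\eps^2)$ clients suffice in one round.
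\end{corollary}
\begin{proof}
For every query $f$, Parseval's identity gives $\sum_jf(P_j-P_{\mathrm u})^2=\frac14\sum_j\hat f(j)^2\le\frac14$. Take $P_0=P_{\mathrm u}$. Every answer $a$ is wrong either for $P_{\mathrm u}$ itself or for at least $k-2$ of the $P_j$. Hence $\Dint_0(0)\ge4(k-2)$, and \eqref{eq:compare} gives $\Done_0(0)\ge k-2$.

For the upper bound, let $\pi$ be uniform on $\{\pm1\}^\X$, so that $\|\nu\|_\pi^2=\|\nu\|_2^2\ge\|\nu\|_1^2/k$. In both problems, distributions with different answers are at $\ell_1$ distance at least $1/2$. Thus $\Done_{8\tau}(0)\le k/(1/2-16\tau)^2\le9k$.
\end{proof}

\paragraph{Convex optimization.}
Consider the linear loss $-\sum_jw_j\chi_j(x)$ over probability vectors $w\in\mathbb R^{k-1}$. Under $P_j$, an excess risk below $1/4$ forces $w_j>1/2$, which identifies $j$. So stochastic optimization over the simplex, with gradients bounded in $\ell_\infty$, needs $\Omega(k/\eps^2)$ clients under the assumptions of Corollary~\ref{cor:k}. This holds for any number of rounds, whether or not the protocol uses gradients.

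\paragraph{The value of interaction.}
The two dimensions can be far apart. Enlarge the cube by $k-1$ pointer symbols. Let $P_{j,\pm}$ put half of its mass on pointer $j$ and distribute the other half as $(1\pm\chi_j)P_{\mathrm u}$. The task is to find the sign. Since $f(P_{j,+}-P_{j,-})=\hat f(j)$, Parseval's identity gives $\Done_0(0)\ge k-1$.

Now fix $P_0$, and let $j^*$ be its heaviest pointer. Let $f^*$ equal $\chi_{j^*}$ on the cube and $0$ on the pointers, and let $a$ be the sign of $f^*(P_0)$, with ties broken arbitrarily. Then $|f^*(P_{j^*,-a}-P_0)|\ge1/2$. For $j\ne j^*$, the measure $P_{j,\pm}-P_0$ has an entry of size at least $1/4$, at pointer $j$ or at pointer $j^*$. An equal mixture of $f^*$ and a uniformly random sign function therefore shows that $\Dint_{1/8}(0)\le128$. For fixed $\tau\le1/72$ and fixed $h/n\le\tau/2$, one round thus needs $\Omega(k/\eps^2)$ clients when $\delta\le1/(100n)$, while $\tilde O(1/\eps^2)$ clients suffice with interaction.

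\section{Conclusion}
We have shown that, when privacy must survive large collusions and accuracy must survive malicious clients who see the honest sum, a statistical query dimension determines the sample complexity of distributed DP up to logarithmic factors. In this setting, little is lost by building federated protocols from mean estimation.

Several cases remain open. Our lower bounds do not cover adversaries who cannot see the honest sum, values of $h$ above the stated thresholds, validity checks that differ between clients, or clients who take part repeatedly. The multi-round lower bound also does not cover asymmetric checks, such as the rate limit of a shuffler.

\appendix
\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
The hypothesis implies $t\ge300$. Let $P'=(P+\eta A)/(1+\eta)$ and $Q'=(Q+\eta A')/(1+\eta)$, so that $\|P'-Q'\|_\pi\le\|\nu\|_\pi$. We glue three couplings, which lead from $\mathsf S_m(P)$ through $\mathsf S_m(P')$ and $\mathsf S_m(Q')$ to $\mathsf S_m(Q)$.

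For the first coupling, replace each record independently, with probability $\eta/(1+\eta)$, by a sample from $A$. Keep the messages of the other records. The distance is at most the number of replacements, whose mean is at most $t/100$. By the Chernoff bound, this number exceeds $t/16$ with probability at most $(16e/100)^{t/16}\le2^{-t/16}$. The third coupling is constructed in the same way.

For the middle coupling, split the $m$ clients into at most $33/\tau$ blocks, each of size at most $t/16$. This is possible because $\lfloor t/16\rfloor\ge t/32$. Couple the block sums independently, using Theorem~\ref{thm:coupling} for the pair $P',Q'$ with contamination level $0$. Let $T_i$ be the positive part of the distance in block $i$ minus $h$, and let $T=\sum_iT_i$. The $T_i$ are independent and lie in $[0,t/16]$. Moreover,
\[
\E T\le n\kappa_0,\qquad\text{where }\ \kappa_0=\eps\sqrt h\,\|\nu\|_\pi+8h\delta .
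\]
The distance between the two full sums is at most $T+33h/\tau\le T+t/8$.

If $T>t/8$, then
\[
\sum_{i\ne j}T_iT_j=T^2-\sum_iT_i^2\ge T\Big(T-\frac t{16}\Big)>\frac{t^2}{128}.
\]
By independence, the left side has expectation at most $(\E T)^2$. Markov's inequality and $h/\tau\le n/300$ give
\[
\Pr(T>t/8)\le\frac{128\kappa_0^2}{\tau^2}\le\frac{256\,\eps^2h}{\tau^2}\|\nu\|_\pi^2+\frac{2^{14}h^2\delta^2}{\tau^2}\le\frac{256\,\eps^2h}{\tau^2}\|\nu\|_\pi^2+n^2\delta^2 .
\]
Outside the three bad events, the total distance is at most $t/16+t/4+t/16\le\lfloor t/2\rfloor$. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}
Let $U$ have independent standard Gaussian entries. By Gaussian concentration and a union bound, the first property fails with probability at most $|\X|e^{-d/2}\le1/4$.

For the second property, let
\[
Z=\sup_{v\in5K}\Big(\sqrt{2/\pi}\,\|v\|_2-\frac1d\|Uv\|_1\Big).
\]
This is nonnegative because $0\in K$. For a standard Gaussian vector $g$, we have $\E|\langle g,v\rangle|=\sqrt{2/\pi}\,\|v\|_2$. Symmetrization and the contraction principle \cite[Chapter~11]{BLM} therefore give
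\[
\E Z\le\frac2{\sqrt d}\,\E\sup_{v\in5K}\langle g,v\rangle=\frac{20}{\sqrt d}\,\E\max_x\langle g,\phi(x)\rangle\le20\sqrt{\frac{2\log|\X|}{d}} .
\]
For large $C_1$, Markov's inequality shows that $Z\le\mu/8$ with probability at least $3/4$. This implies the second property, since $\sqrt{\pi/2}\le2$. Hence some $U$ has both properties. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
Let $\zeta=e^{-1/s}$. If $X\sim\mathsf{NB}(a,\zeta)$ and $\lambda<1/s$, then $\E e^{\lambda X}=\big((1-\zeta)/(1-\zeta e^\lambda)\big)^a$. At $\lambda=1/(2s)$, this equals $(1+\sqrt\zeta)^a\le2^a$. Before the reset, $\|\xi_i\|_1$ is at most a sum of $2d$ independent copies of $X$. Therefore
\[
\Pr(\|\xi_i\|_1>6sda)\le2^{2da}e^{-3da}\le e^{-da}.
\]

For the second claim, let $X'$ be an independent copy of $X$, and let $0\le\lambda\le1/(2s)$. Since $\sinh$ is convex on $[0,\infty)$,
\[
\E e^{\lambda(X-X')}=\Big(1-\frac{\sinh^2(\lambda/2)}{\sinh^2(1/(2s))}\Big)^{-a}\le(1-\lambda^2s^2)^{-a}\le e^{2a\lambda^2s^2}.
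\]
The vector $\xi_i$ is symmetric both before and after the reset. So for $u\in\{\pm1\}^d$ we have $\E e^{\lambda\langle u,\xi_i\rangle}=\E\cosh(\lambda\langle u,\xi_i\rangle)$, and the reset can only decrease this quantity.

Take $\lambda=1/(2s\sqrt{na})$, which is allowed because $na\ge1$. Summing over $u\in\{\pm1\}^d$ gives
\[
\E\exp\Big(\lambda\Big\|\sum_i\xi_i\Big\|_1\Big)\le2^de^{2dna\lambda^2s^2}=2^de^{d/2}.
\]
By Markov's inequality, $\|\sum_i\xi_i\|_1$ exceeds $3d/\lambda=6sd\sqrt{na}$ with probability at most $2^de^{-5d/2}\le e^{-d}$. \qed

\end{document}
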